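# On the Limits of Credible Interval Coverage for Bayesian Factor Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Liu restored posterior consistency in high-dimensional factor models by changing the distribution assumed for the factors. We determine how far this device can go towards valid credible intervals. The data have normal factors and known idiosyncratic variances, and the target is the overall magnitude of the population loading matrix. Suppose that $s$ known rows of this matrix have a flat prior, the others are zero, and the factors are strong. We find the exact limit of the best coverage of equal-tailed intervals over all right-rotationally invariant factor distributions with identity covariance. With $n$ observations and $K$ factors, 95% intervals are asymptotically unable to reach their nominal level once $s\ge1.71\sqrt{n/K}$, and the best coverage tends to $1/2$ when $s\gg\sqrt n$. If one distribution must serve all $s\in(S,2S]$, where $\sqrt n\le S\le\exp(n^{1/3})$, the best coverage has exact order $n^{1/4}/\sqrt S$, with or without the covariance constraint. For one factor, we prove a similar upper bound under a class of proper priors that includes the hierarchical spike-and-slab LASSO, provided the posterior is free of magnitude inflation. A random rescaling of the posterior draws restores nominal coverage.

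## 1 Introduction

Factor models describe the dependence among many variables through a few latent ones, and a main reason for fitting them by Bayesian methods is to obtain intervals along with estimates. We consider $G$-dimensional observations generated independently by

$$
y_i=B_0\,\omega_i+\epsilon_i,\qquad \omega_i\sim\mathcal N_K(0,I_K),\quad \epsilon_i\sim\mathcal N_G(0,\Sigma),\qquad i=1,\dots,n, \tag{1}
$$

where $\Sigma$ is diagonal and $\epsilon_i$ is independent of $\omega_i$. We write $Y=(y_1,\dots,y_n)$ and $\Omega=(\omega_1,\dots,\omega_n)$.

Many priors have been proposed for the loading matrix (Ghosh and Dunson, 2009; Bhattacharya and Dunson, 2011; Ročková and George, 2016). Their high-dimensional theory mostly concerns contraction rates (Pati et al., 2014; Ohn, Lin and Kim, 2024).

Ma and Liu (2022) found that independent diffuse priors inflate the posterior loadings when $s$, the number of nonzero loadings per column, is comparable to $n$ or larger. They kept the prior and changed the factor distribution within the class defined by two conditions:

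* **(a)** $\mathrm{cov}(\omega_i)=I_K$;
* **(b)** $\Omega R$ has the same distribution as $\Omega$ for every $n\times n$ orthogonal matrix $R$.

They obtained consistency for the $\sqrt n$-orthonormal model, in which $\Omega\Omega^T=nI_K$, and recommended it for full Bayesian inference on the population covariance. They also noted that other members of the class could serve. We ask whether any member gives valid intervals.

The case $K=1$ shows the difficulty. Put $\ell^2=n^{-1}\sum_i\omega_i^2$. The data determine the product $\ell\|B\|$ very accurately, and the true $\ell$ differs from one by an amount of order $n^{-1/2}$. A valid interval for $\|B_0\|$ therefore needs a posterior for $\ell$ that extends this far on both sides of one. The orthonormal model fixes $\ell=1$, so its intervals are too short. One might hope to relax the constraint a little. However, a flat prior on $s$ loadings multiplies the distribution of $\ell$ by $\ell^{-s}$. Across the required range, this factor changes by a ratio that is exponential in $s/\sqrt n$.

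We show that this conflict begins at $s\asymp\sqrt n$, well before consistency is in question. All results concern equal-tailed intervals, known $\Sigma$ and strong factors.

1. Under a flat prior on $s$ known rows, we compute the best limiting coverage over all distributions satisfying (a) and (b), including those tuned to $s$. It tends to $1/2$ when $s\gg\sqrt n$.
2. A factor distribution is ordinarily chosen before $s$ is known. In the same model, if it must serve all $s\in(S,2S]$ with $\sqrt n\le S\le\exp(n^{1/3})$, the best coverage has order $n^{1/4}/\sqrt S$. The upper bound uses only (b).
3. For $K=1$ and a class of proper priors, no distribution satisfying (b) can both prevent magnitude inflation and keep the average coverage away from zero when $G\gg\sqrt n$. The average is over the scale of a constant loading vector.

That flat priors can give poor intervals for a norm goes back to Stein (1959), and Freedman (1999) showed that consistent posteriors can have incorrect coverage. Stein's bias is present in our model but is of smaller order than the effect studied here. The closest work on factor models is by Chattopadhyay, Zhang and Dunson (2024). They fix the factors at a spectral estimate and enlarge the posterior variance to correct the resulting under-coverage. Their results concern one procedure. We know of no earlier coverage bound that holds over all factor distributions.

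Section 2 sets up the model. Sections 3 and 4 treat factor distributions that do and do not depend on $s$. Section 5 treats proper priors, Section 6 gives a correction, and Section 7 concludes. Proofs are in the Appendix.

## 2 Bayesian factor model and credible intervals

**Notations:** The number of factors $K$ and the level $\alpha\in(0,1)$ are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. Probabilities $P$ refer to (1), and $\Pi$ denotes a posterior. Positive constants $c,C$ may change between occurrences. They depend only on $K$, $\alpha$ and the constants in the definitions below, and never on the factor distribution.

### 2.1 Prior settings and factor assumptions

In Sections 2–4 we condition on $\Sigma$ and on the allocation of nonzero loadings, as Ma and Liu do in their theory. There are $s$ rows of $B$ with a flat prior, and the remaining rows are zero. This is their basic model applied to the active rows.

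We discard the inactive rows and standardize the others. Thus $Y$ is $s\times n$, $\Sigma=I$, and $Y=B_0\Omega_0+E$, where $\Omega_0$ and $E$ have independent standard normal entries.

**Definition 2.1.** An $s\times K$ matrix $B_0$ is *regular* if the eigenvalues of $B_0^TB_0/s$ lie in $[1/A,A]$ for a fixed constant $A$.

The analyst assumes a distribution $p$ for $\Omega$ that satisfies (b) and gives full rank almost surely. Under $p$ we have $\Omega=\sqrt n\,LV$. Here $L$ is lower triangular with positive diagonal, and $V$ is independent of $L$ and uniform among $K\times n$ matrices with orthonormal rows. Set

$$
X=BL,\qquad x=K^{-1}\log\det L .
$$

We define $L_0,V_0,X_0,x_0$ in the same way from $(B_0,\Omega_0)$, and also write $p$ for the assumed distribution of $x$.

The likelihood depends only on $(X,V)$, and $dB=(\det L)^{-s}dX$. Hence $(X,V)$ and $L$ are independent a posteriori, as Ma and Liu observed. The posterior of $x$ is

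$$
p_s(dx)\propto e^{-Ksx}p(dx). \tag{2}
$$

The posterior $Q$ of $(X,V)$ is that of the orthonormal model:

$$
Q(dV)\propto \exp\{\tfrac12\mathrm{tr}(VY^TYV^T)\}\,dV,\qquad \sqrt n\,X=YV^T+Z, \tag{3}
$$

where $Z$ is an independent matrix of standard normal entries.

### 2.2 The magnitude and its posterior distribution

We measure magnitude by

$$
T(B)=\frac1{2K}\log\det(B^TB).
$$

This is a function of the nonzero eigenvalues of $BB^T$, so it is identifiable. It equals $\log\|B\|$ when $K=1$, and it satisfies $T(B)=T(X)-x$.

The equal-tailed credible interval consists of those $y$ for which both $\Pi(T(B)\le y\mid Y)$ and $\Pi(T(B)\ge y\mid Y)$ are at least $\alpha/2$. Let $\mathcal C(p,B_0)$ be the probability under (1) that it contains $T(B_0)$. We set $\mathcal C(p,B_0)=0$ if the posterior is improper.

**Lemma 2.1.** *Let $B_0$ be regular and $n,s\ge C$. Define*

$$
\xi=\frac1{2K}\log\det\Big(X_0^TX_0+\frac{2s}nI_K\Big)-T(B_0).
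$$

*(i) If $t\ge1$, $t^2\le c\min(n,s)$ and $\varepsilon=C\{t/\sqrt{ns}+s^{-2}\}$, then*

$$
\mathbb E\,Q\big(|T(X)-T(B_0)-\xi|>\varepsilon\big)\le Ce^{-t^2}.
$$

*(ii) As $n\to\infty$, $\xi=x_0+O_P(1/n)$, and $\sqrt{2Kn}\,\xi$ converges in distribution to $\mathcal N(0,1)$.*

*(iii) Restricted to an event of probability at least $1-Ce^{-c\sqrt n}$, $\xi$ has a sub-probability density $f$. It satisfies $f(y)\le C\sqrt n\,e^{-cny^2}$ for all $y$, and $f(y)\ge c\sqrt n$ for $|y|\le4/\sqrt n$.*

The lemma reduces coverage to the position of $\xi$ relative to the quantiles of $p_s$. For $0<b<1/2$, define the closed interval

$$
J_s(b)=\{y:\ p_s(x\le y)\ge b,\ \ p_s(x\ge y)\ge b\}.
$$

Fix $0<\delta<\min(\alpha,1-\alpha)/2$. By part (i) and Markov's inequality, outside an event of probability $Ce^{-t^2}/\delta$,

$$
[\xi-\varepsilon,\xi+\varepsilon]\subset J_s(\tfrac\alpha2+\delta)
\ \Longrightarrow\ T(B_0)\text{ is covered}
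\ \Longrightarrow\ \mathrm{dist}\big(\xi,J_s(\tfrac\alpha2-\delta)\big)\le\varepsilon . \tag{4}
$$

For the orthonormal model, $J_s(b)=\{0\}$. Taking $t^2=\log s$ and using part (iii), its coverage is at most $C\sqrt{(\log s)/s}$ for $\sqrt n\le s\le\exp(n^{1/3})$.

## 3 Coverage when the factor distribution depends on the sparsity

Let $h(u)=1+ue^{u+1}$. This function decreases from $1$ to $0$ on $(-\infty,-1]$ and increases to infinity on $[-1,\infty)$. For $0<\gamma<\infty$, define

$$
c_\alpha(\gamma)=\sup\Big\{\Phi(u_+/\gamma)-\Phi(u_-/\gamma):\ u_-\le-1\le u_+,\ \ h(u_-)+h(u_+)\le 2/\alpha\Big\},
$$

and put $c_\alpha(\infty)=1/2$.

**Theorem 3.1.** *In the model of Section 2.1, let $n\to\infty$ and $s\sqrt{K/(2n)}\to\gamma\in(0,\infty]$. For every sequence of regular $B_0$,*

$$
\sup_{p\ \text{satisfying (a), (b)}}\mathcal C(p,B_0)\ \longrightarrow\ c_\alpha(\gamma).
$$

*The limit is approached by distributions that do not depend on $B_0$.*

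Condition (a) forces $\mathbb E_p\,x\le0$, and (2) then pushes $x$ further down. The proof turns this into the finite-sample inequality

$$
\int h(Ksx)\,p_s(dx)\le1. \tag{5}
$$

The posterior of $x$ can therefore extend only $O(1/s)$ above zero. When $s\gg\sqrt n$, the interval lies entirely above the truth in almost all samples with $x_0>0$.

For $\alpha=0.05$, the bounds $0\le h(u_-)<1$ give

$$
\Phi(1.963/\gamma)\le c_{0.05}(\gamma)\le\Phi(1.981/\gamma).
$$

So 95% coverage is asymptotically attainable when $s\sim1.68\sqrt{n/K}$, and unattainable when $s\ge1.71\sqrt{n/K}$.

For comparison, suppose the analyst assumes normal factors. The variables $nL_{kk}^2$ are then independent $\chi^2_{n-k+1-s}$ a posteriori. For finite $\gamma$, (4) gives the limiting coverage $\Phi(z-\gamma)-\Phi(-z-\gamma)$. The limits for 95% intervals are as follows.

| $\gamma$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
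| Orthonormal factors | 0 | 0 | 0 | 0 |
| Normal factors | 0.83 | 0.48 | 0.02 | 0.00 |
| Best under (a) and (b) | 0.98 | 0.84 | 0.69 | 0.60 |

## 4 Coverage when the factor distribution is chosen in advance

### 4.1 The optimal rate

The best distributions in Theorem 3.1 use the value of $s$. In a sparse factor model, $\Omega$ and the allocation are independent a priori, so the same $p$ applies whichever allocation is true. This lowers the attainable coverage considerably.

**Theorem 4.1.** *In the model of Section 2.1, let $n\ge C$, and let $S$ be an integer with $\sqrt n\le S\le\exp(n^{1/3})$. For each $s\in(S,2S]$, let $B_0^{(s)}$ be any regular $s\times K$ matrix.*

*(i) Every $p$ satisfying (b) has*

$$
\frac1S\sum_{s=S+1}^{2S}\mathcal C(p,B_0^{(s)})\le C\,\frac{n^{1/4}}{\sqrt S}.
$$

*(ii) Let $L=e^xI_K$ with $x\sim\mathcal N(-\sigma^2,\sigma^2)$ and $\sigma^2=1/(KS\sqrt n)$. This distribution satisfies (a) and (b), and*

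$$
\min_{S<s\le2S}\mathcal C(p,B_0^{(s)})\ge c\,\frac{n^{1/4}}{\sqrt S}.
$$

The best average coverage and the best worst-case coverage thus have the same order. The reason is that the distributions (2) form an exponential family in $s$. If one of them has width $w$, increasing $s$ by about $1/w$ moves it by its own width. Staying within $n^{-1/2}$ of zero for $S$ consecutive values of $s$ requires $Sw^2\lesssim n^{-1/2}$.

### 4.2 Individual loadings

Intervals for a single loading also reflect idiosyncratic noise, so their coverage does not vanish. It is nevertheless too low, and on average no factor distribution improves on the orthonormal model.

**Theorem 4.2.** *In the model of Section 2.1, let $K=1$ and $B_0^{(s)}=\beta\mathbf 1_s$ for a fixed $\beta>0$. Let $n\to\infty$ and $S/\sqrt n\to\infty$. Take any sequence of distributions $p$ that satisfy (b) and do not depend on $s$. Then the coverage of the equal-tailed interval for $|B_{11}|$, averaged over $s\in(S,2S]$, has limit superior at most*

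$$
2\Phi\Big(\frac z{\sqrt{1+\beta^2/2}}\Big)-1 .
$$

*The orthonormal model attains this limit.*

For 95% intervals the bound is $0.89$ when $\beta=1$ and $0.74$ when $\beta=2$.

## 5 Coverage under proper priors

With a proper prior, the reweighting of $x$ depends on the size of the true loadings. Knowing $s$ then no longer helps. We take $K=1$ and $\Sigma=I_G$, and let $\pi_G$ be the prior density of $B\in\mathbb R^G$, with any indicators and hyperparameters integrated out. Define

$$
\Psi(B)=-\frac{d}{dt}\log\pi_G(e^tB)\Big|_{t=0}.
$$

**Definition 5.1.** The positive densities $\pi_G$ are *scale-informative* if there are constants $A,r>0$ and $\tau_*$ such that the following hold for all large $G$.

1. $\pi_G(B)=\pi_G(-B)$, and $|\log\pi_G(B)-\log\pi_G(B')|\le A\|B-B'\|_1$.
2. The map $t\mapsto\log\pi_G(e^tB)$ is continuously differentiable. There is a function $\psi$ with $\psi'\ge1/A$ on $U=[\tau_*-3r,\tau_*+3r]$ such that
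$$
|\Psi(B)-G\psi(\eta)|\le A\big(1+\sqrt G\,\|B-e^\eta\mathbf 1\|\big)
$$
whenever $\eta\in U$ and $\|B-e^\eta\mathbf 1\|\le\sqrt G/A$.

**Lemma 5.1.** *The following priors are scale-informative.*

*(i) Independent entries with a fixed even density $\phi$, where $\log\phi$ is Lipschitz on $\mathbb R$ and $C^2$ on $(0,\infty)$, and $\beta\phi'(\beta)/\phi(\beta)$ is Lipschitz. This includes Laplace and Student densities.*

*(ii) The one-factor prior of Ročková and George (2016). Given $\theta\sim\mathrm{Beta}(\alpha_0,1)$, the entries are independently Laplace with rate $\lambda_1$ with probability $\theta$, and with rate $\lambda_0$ otherwise. Here $\lambda_0>\lambda_1>0$ are fixed and $1/G\le\alpha_0\le1$.*

**Theorem 5.2.** *Let $K=1$, let the prior be scale-informative, and let $G\ge\sqrt n$. Let $p$ satisfy (b); it may depend on $n$, $G$ and the prior. Under $B_0=e^\tau\mathbf 1_G$, let $P_\tau$ be the probability that the credible interval covers $T(B_0)$ and that $\Pi(|x|\le r\mid Y)\ge1-\alpha/4$. Then*

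$$
\frac1{2r}\int_{\tau_*-r}^{\tau_*+r}P_\tau\,d\tau\le C\Big(\frac{n^{1/4}}{\sqrt G}+\frac1{\sqrt n}\Big).
$$

Ma and Liu rule out magnitude inflation by making the posterior of $\Omega\Omega^T/n=e^{2x}$ converge to one. Suppose this holds for each $\tau$ in the interval, with $n\to\infty$ and $G/\sqrt n\to\infty$. Theorem 5.2 then shows that the average coverage tends to zero. For the prior in Lemma 5.1(ii), this applies to the posterior with the allocation and $\theta$ both unknown.

## 6 A modification that restores coverage

The preceding bounds do not reflect a lack of information in the data. Let $X$ be a draw of the loading matrix from the posterior of the orthonormal model. Independently, let $L_*$ be the Cholesky factor of a $\mathrm{Wishart}_K(n,I_K)/n$ matrix, and put $B_*=XL_*^{-1}$.

**Theorem 6.1.** *Let $B_0$ be regular and $n\to\infty$. The equal-tailed interval for $T(B_*)$ has coverage tending to $1-\alpha$ in each of the following cases:*

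*(i) the model of Section 2.1, with $s/n^{1/4}\to\infty$;*

*(ii) $K=1$, $s=G$, $G/\sqrt n\to\infty$, and a prior satisfying the first condition of Definition 5.1.*

In case (i), $B_*$ is an exact posterior draw under the factor density proportional to $\det(\Omega\Omega^T)^{s/2}e^{-\|\Omega\|_F^2/2}$. This density has $\mathrm{cov}(\omega_i)=(1+s/n)I_K$ and depends on $s$. Theorems 3.1 and 4.1 show that, under (b), giving up (a) and using $s$ are both necessary in the regimes they cover with $s\gg\sqrt n$. The construction follows the familiar principle that right-invariant priors give matching intervals (Severini, Mukerjee and Ghosh, 2002).

## 7 Discussion

Changing the factor distribution gives consistent loadings even when $s$ is much larger than $n$. Under the flat prior, and within the class defined by (a) and (b), it can give valid 95% intervals for their magnitude only up to $s\approx1.7\sqrt{n/K}$. Beyond this point the orthonormal posterior remains a useful starting point, and Section 6 supplies the sampling variation that it omits.

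We have assumed throughout that $\Sigma$ and $K$ are known and that intervals are equal-tailed. For $K\ge2$ we have treated only the flat prior on whole rows, which leaves triangular allocations and proper priors open. We also have no matching construction for Theorem 5.2.

# Appendix

## A Mathematical Proofs

We use two published facts.

* For $N\ge m$, all singular values of an $N\times m$ standard normal matrix are within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
* If $V$ is uniform and $n\ge2K$, its last $n-K$ columns have density proportional to $\det(I-WW^T)^{-1/2}$ on $\{\|W\|<1\}$ (Eaton, 1989, Chapter 7).

### A.1 Proof of Lemma 2.1

**Part (i).** Each estimate below fails with probability at most $Ce^{-t^2}$. Condition on $\Omega_0$, and assume that the singular values of $L_0$ lie in $[1/2,2]$. The eigenvalues $d_1^2\ge\dots\ge d_K^2$ of $nX_0^TX_0$ are then of order $ns$.

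The law of $T(X)$ under $Q$ depends on $Y$ only through its singular values. We may therefore assume that $Y-E$ has upper left block $D=\mathrm{diag}(d_k)$ and is zero elsewhere. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y^TY$.

*Step 1: the sample eigenvalues.* We show that

$$
\mu_k=d_k^2+n+s+O(t\sqrt{ns}),\qquad k\le K. \tag{6}
$$

This is a finite-sample form of the usual expansion for spiked matrices (Benaych-Georges and Nadakuditi, 2012).

Put $N=\max(n,s)$ and $m=\min(n,s)$. For this step only, transpose if necessary so that $Y$ is $N\times m$. Write the first $K$ rows of $E$ as $(E_{11},E_{12})$. Then

$$
\|E^TE-NI\|\le C\sqrt{ns},\qquad \|E_{11}\|\le Ct,\qquad \|E_{12}-\sqrt mF\|\le Ct
$$

for some $F$ with orthonormal rows. Thus $Y^TY-NI$ is within $Ct\sqrt{ns}$ of

$$
\begin{pmatrix}D^2&\sqrt m\,DF\\ \sqrt m\,F^TD&0\end{pmatrix}.
$$

The positive eigenvalues of this matrix are $\frac12\{d_k^2+(d_k^4+4md_k^2)^{1/2}\}=d_k^2+m+O(1)$. Weyl's inequality gives (6).

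Also $\mu_{K+1}\le\|E\|^2\le C(n+s)$. Hence all the gaps $g_{ki}=\mu_k-\mu_{K+i}$, for $k\le K$ and $i\le n-K$, are of order $ns$.

*Step 2: the posterior of $V$.* In an eigenbasis of $Y^TY$, polar decomposition of the first block of $V$ gives

$$
V=O\big((I-WW^T)^{1/2},\,W\big),
$$

with $O$ orthogonal. Under the uniform measure, $O$ is independent of $W$, and the law of $W$ is invariant under left rotations. Hence $W$ has the same law as $OW$, whose density was quoted above. Moreover,

$$
\mathrm{tr}(VY^TYV^T)=\sum_{k\le K}\mu_k-\sum_{k,i}g_{ki}W_{ki}^2. \tag{7}
$$

A volumetric covering argument shows that a Frobenius ball of radius $r_1\le1$ about any frame has uniform measure at least $\{r_1/(3\sqrt K)\}^{nK}$. Take $r_1$ to be a small constant. For large $s$, (7) gives

$$
Q(\|W\|_F>1/2)\le e^{-cns+Cnsr_1^2}(3\sqrt K/r_1)^{nK}\le e^{-c'ns}. \tag{8}
$$

Let $\nu$ be the law under which the $W_{ki}$ are independent $\mathcal N(0,1/g_{ki})$. The set $\{\|W\|_F\le1/2\}$ has $\nu$-probability at least $1/2$, and on it $\det(I-WW^T)^{-1/2}$ lies between $1$ and a constant. Therefore $Q(W\in\mathcal A)\le C\nu(\mathcal A)+e^{-cns}$ for every measurable $\mathcal A$, and we may calculate under $\nu$.

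Under $\nu$ we have $\|W\|_F^2\le C/s$. Expanding the square root gives

$$
O^TVY^TYV^TO=\mathrm{diag}(\mu_1,\dots,\mu_K)-H+O(n/s),\qquad
H_{kl}=\sum_i\frac{g_{ki}+g_{li}}2W_{ki}W_{li}.
$$

Each diagonal entry of $H$ is $\chi^2_{n-K}$. Each other entry is a sum of products of independent standard normal variables with bounded weights. Bernstein's inequality gives $H=nI+O(t\sqrt n)$. By (6), the eigenvalues of $VY^TYV^T$ are $d_k^2+s+O(t\sqrt{ns}+n/s)$.

*Step 3: the posterior of $X$.* In (3), $\|VY^TZ\|\le Ct\sqrt{ns}$ and $Z^TZ=sI+O(t\sqrt s)$. The eigenvalues of $nX^TX$ are therefore

$$
d_k^2+2s+O(t\sqrt{ns}+n/s).
$$

Since $d_k^2\asymp ns$, taking logarithms proves (i).

**Part (ii).** The eigenvalues of $X_0^TX_0$ are of order $s$ in probability, so $\xi-x_0=O_P(1/n)$. Also,

$$
2Kx_0=\mathrm{tr}(\Omega_0\Omega_0^T/n-I)+O_P(1/n).
$$

The trace is distributed as $(\chi^2_{nK}-nK)/n$, which gives the normal limit.

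**Part (iii).** Write $\Omega_0=\sqrt n\,e^\rho\bar\Omega$ with $\|\bar\Omega\|_F^2=K$. Then $nKe^{2\rho}\sim\chi^2_{nK}$, independently of $\bar\Omega$. By Stirling's formula, the density of $\rho$ is within constant factors of

$$
\sqrt n\exp\{-nK(e^{2\rho}-1-2\rho)/2\}. \tag{9}
$$

The event $\{\|\bar\Omega\bar\Omega^T-I\|\le n^{-1/4},\ |\rho|\le1/2\}$ has probability at least $1-Ce^{-c\sqrt n}$. On it, $\log\det(\bar\Omega\bar\Omega^T)=O(n^{-1/2})$, because $\bar\Omega\bar\Omega^T-I$ has trace zero. Hence $|\xi-\rho|\le C/\sqrt n$.

For fixed $\bar\Omega$, we also have $d\xi/d\rho\in[1/2,1]$ on this event. Change variables in (9), use $e^{2\rho}-1-2\rho\asymp\rho^2$, and integrate over $\bar\Omega$. This gives both density bounds. ∎

We record one further bound for $K=1$. Write $v,v_0$ for $V^T,V_0^T$, and let $\hat v$ be the leading eigenvector of $Y^TY$. With probability at least $1-Ce^{-cn}$,

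$$
\|Y^TY-sI-d_1^2v_0v_0^T\|\le2\sqrt n\,\|E^TX_0\|+\|E^TE-sI\|\le Cn\sqrt s .
$$

The Davis–Kahan inequality then gives

$$
\min_\pm\|\hat v\pm v_0\|\le C/\sqrt s. \tag{10}
$$

### A.2 Proof of Theorem 3.1

In (4), let $t\to\infty$ slowly enough that $\sqrt n\,\varepsilon\to0$. Put $u=Ksx$ and $\gamma_n=s\sqrt{K/(2n)}$, so that $\sqrt{2Kn}\,x=u/\gamma_n$.

*Upper bound.* Assume that the posterior is proper. By the arithmetic–geometric mean inequality,

$$
1+2x\le e^{2x}=\det(LL^T)^{1/K}\le K^{-1}\mathrm{tr}(LL^T).
$$

Condition (a) gives $\mathbb E_p\,\mathrm{tr}(LL^T)=K$. Together with propriety, this shows that $x$ is integrable under $p$ and that $\mathbb E_p\,x\le0$. By (2), $\mathbb E_{p_s}(ue^u)\le0$, which is (5).

Let $b=\alpha/2-\delta$, and write $Ks\,J_s(b)=[q_-,q_+]$. Set $u_-=\min(q_-,-1)$ and $u_+=\max(q_+,-1)$. The function $h$ is nonnegative, vanishes at $-1$, and is monotone on either side of $-1$. Hence (5) implies

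$$
b\,h(u_-)+b\,h(u_+)\le1 .
$$

By (4) and Lemma 2.1(ii), uniformly in $p$,

$$
\mathcal C(p,B_0)\le\Phi(u_+/\gamma_n)-\Phi(u_-/\gamma_n)+o(1).
$$

If $\gamma=\infty$, the right side is at most $1/2+o(1)$, since $u_+$ is bounded. If $\gamma<\infty$, it is at most $c_{2b}(\gamma)+o(1)$.

It remains to let $\delta\downarrow0$. For each $u_-$, the largest admissible $u_+$ is positive, and $h'\ge e$ on $[0,\infty)$. This largest value is therefore continuous in $b$, uniformly in $u_-$. Hence $c_{2b}(\gamma)\to c_\alpha(\gamma)$.

*Attainment.* Suppose first that $\gamma<\infty$. It suffices to consider pairs $u_-\le-1\le u_+$ with $h(u_-)+h(u_+)<2/\alpha$. Choose $b\in(\alpha/2,1/2)$ with $b\{h(u_-)+h(u_+)\}<1$.

Let $u$ take the values $u_-,-1,u_+$ with probabilities $b,1-2b,b$. Then $\mathbb E(ue^u)<0$. For large $s$ it follows that

$$
\mathbb E\big[e^u(e^{2u/(Ks)}-1)\big]<0 .
$$

Move the upper atom to the right until this expectation equals zero. Let $p_s$ be the resulting law of $x=u/(Ks)$, and define $p(dx)\propto e^{Ksx}p_s(dx)$ and $L=e^xI_K$.

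Then $\mathbb E_pe^{2x}=1$, so (a) and (b) hold, and the posterior of $x$ is $p_s$. Applying (4) with $\delta=b-\alpha/2$ gives

$$
\liminf\mathcal C(p,B_0)\ge\Phi(u_+/\gamma)-\Phi(u_-/\gamma).
$$

If $\gamma=\infty$, fix $R>0$ and any $b\in(\alpha/2,1/2)$, and start with $u_-=-R\gamma_n$ and $u_+=0$. The displayed expectation is again negative. The same construction gives limiting coverage at least $1/2-\Phi(-R)$, and $R$ is arbitrary. ∎

### A.3 Proof of Theorem 4.1

The following inequality is also used for Theorems 4.2 and 5.2.

**Lemma A.1.** *Let $P_1,P_2$ be probability measures on $\mathbb R$. Suppose that on an interval $I$ we have $dP_2/dP_1=e^{-\varphi}$ with $\varphi'\ge\Delta\ge0$. If $w,b>0$ and*

$$
P_1\big(I\cap(-\infty,y-w]\big)\ge b,\qquad P_2\big(I\cap[y+w,\infty)\big)\ge b,
$$

*then $w\Delta\le\log(1/b)$.*

*Proof.* Call the two sets $I_-$ and $I_+$. Between any point of $I_-$ and any point of $I_+$, $\varphi$ increases by at least $2w\Delta$. Hence

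$$
b^2\le P_1(I_-)P_2(I_+)\le e^{-2w\Delta}P_2(I_-)P_1(I_+)\le e^{-2w\Delta}.\qquad∎
$$

For $s<s'$, apply the lemma to $p_s$ and $p_{s'}$ with $\Delta=K(s'-s)$. Counting only proper posteriors, we obtain, for every $y$,

$$
\#\{s:\ [y-w,y+w]\subset J_s(b)\}\le1+\frac{\log(1/b)}{Kw}. \tag{11}
$$

Now put $\kappa=n^{1/4}/\sqrt S$ and $w=\kappa/\sqrt n$. Use (4) with $t^2=\log S$ and $\delta=\min(\alpha,1-\alpha)/4$. In the stated range of $S$, we have $\varepsilon/w\to0$ uniformly as $n\to\infty$. The exceptional events in (4) and Lemma 2.1(iii) have total probability at most $C/S$, which is $o(\kappa)$.

**Part (i).** Let $\bar\nu(dy)=C\sqrt n\,e^{-cny^2}dy$ be the upper bound in Lemma 2.1(iii). It has bounded total mass and density at most $C\sqrt n$.

Let $J_s^\circ$ be the set of $y$ for which $[y-w,y+w]\subset J_s(\alpha/2-\delta)$. It is taken to be empty if the posterior is improper. A point within $\varepsilon$ of $J_s(\alpha/2-\delta)$ either belongs to $J_s^\circ$ or lies within $w$ of an endpoint. Thus

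$$
\mathcal C(p,B_0^{(s)})\le\bar\nu(J_s^\circ)+C\sqrt n\,w+C/S .
$$

Integrating (11) against $\bar\nu$ gives $\sum_s\bar\nu(J_s^\circ)\le C/w$. The average coverage is therefore at most

$$
C\Big(\frac1{Sw}+\sqrt n\,w+\frac1S\Big)\le C\kappa .
$$

**Part (ii).** Since $\mathbb E_pe^{2x}=1$, conditions (a) and (b) hold. By (2), $p_s=\mathcal N(m_s,\sigma^2)$ with $m_s=-(Ks+1)\sigma^2$. We have $|m_s|\le3/\sqrt n$ and $\sigma=w/\sqrt K\le1/\sqrt n$.

The interval $J_s(\alpha/2+\delta)$ is centered at $m_s$, and its half-length is a fixed positive multiple of $\sigma$. Since $\varepsilon=o(\sigma)$, the first condition in (4) holds whenever $|\xi-m_s|\le c\sigma$. Lemma 2.1(iii) now gives

$$
\mathcal C(p,B_0^{(s)})\ge c\sqrt n\,\sigma-C/S\ge c'\kappa.\qquad∎
$$

### A.4 Proof of Theorem 4.2

Stochastic orders here refer to the joint law of the data and a posterior draw. Change the signs of $(X,v,Z)$ together so that $v^Tv_0\ge0$. Then $Z$ remains standard normal and independent of the data and of $v$.

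By Step 2 of A.1 and (10), $\|v-v_0\|^2=O_P(1/s)$. It follows that $v^Tv_0=1+o_P(n^{-1/2})$ and $\|E(v-v_0)\|^2=O_P\{(n+s)/s\}$. The coordinates of $E(v-v_0)$ are exchangeable, so the square of the first is $O_P\{(n+s)/s^2\}=o_P(1)$. Equation (3) therefore gives

$$
\sqrt n\log\frac{|B_{11}|}\beta=N_n+\frac{Z_1}\beta-\sqrt n\,x+o_P(1),\qquad
N_n=\sqrt n\,x_0+\frac{(Ev_0)_1}\beta .
$$

Here $N_n$ converges in distribution to $N\sim\mathcal N(0,\tfrac12+\beta^{-2})$.

Let $b_n\to0$ slowly. Apply (11) with $b=b_n$ and $w=b_n/\sqrt n$, at all $y\in w\mathbb Z$ with $\sqrt n|y|\le1/b_n$. The number of $s$ counted at one or more of these points is $O\{\sqrt n\,b_n^{-3}\log(1/b_n)\}=o(S)$.

Take any sequence of the remaining values of $s$ for which the posterior is proper. Every weak limit on $[-\infty,\infty]$ of the posterior law of $\sqrt n\,x$ is a point mass. Indeed, if a limit had two support points, then $s$ would eventually be counted at a grid point between them.

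Along a subsequence on which the limit is the point mass at $m$,

$$
\Pi(|B_{11}|\le\beta\mid Y)=\Phi\{\beta(m-N_n)\}+o_P(1).
$$

The coverage then tends to $P(|N-m|\le z/\beta)$. This is largest at $m=0$, where it equals the stated bound. The orthonormal model has $x=0$ for every $s$. ∎

### A.5 Proof of Lemma 5.1

**Part (i).** The first condition is immediate. Put $\chi(\beta)=-\beta\phi'(\beta)/\phi(\beta)$ and $\chi(0)=0$, so that $\Psi(B)=\sum_j\chi(B_j)$.

Since $\phi$ is integrable, $\chi$ is positive somewhere on $(0,\infty)$. Its derivative is therefore bounded below by a positive constant on some compact subinterval. Choose $U$ so that $e^U$ lies in that subinterval, and take $\psi(\eta)=\chi(e^\eta)$. The second condition follows because $\chi$ is Lipschitz.

**Part (ii).** The first condition holds with $A=\lambda_0$. Let $\gamma_j$ indicate that $B_j$ comes from the slab. Then

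$$
\Psi(B)=\lambda_1\|B\|_1+(\lambda_0-\lambda_1)\sum_j|B_j|\Pr(\gamma_j=0\mid B). \tag{12}
$$

Let $R(\beta)=(\lambda_0/\lambda_1)e^{-(\lambda_0-\lambda_1)|\beta|}$, and choose $U$ so that $R(e^\eta)\le1/4$ on $U$. Since $R$ is Lipschitz, for large $A$ we have $\sum_jR(B_j)\le G/2$ whenever $\eta\in U$ and $\|B-e^\eta\mathbf 1\|\le\sqrt G/A$.

For such $B$, the density of $\theta$ given $B$ is proportional to

$$
\theta^{\alpha_0-1}\prod_j\{\theta+(1-\theta)R(B_j)\}.
$$

The product lies between $\theta^G$ and $e^{-G(1-\theta)/2}$, so the normalizing integral is at least $1/(2G)$. Consequently,

$$
\Pr(\theta<1/2\mid B)\le2G^2e^{-G/4},\qquad
\mathbb E\big[(1-\theta)\mathbb 1_{\{\theta\ge1/2\}}\mid B\big]\le16/G .
$$

For $\theta\ge1/2$ we have $\Pr(\gamma_j=0\mid\theta,B)\le2(1-\theta)R(B_j)$. The function $|\beta|R(\beta)$ is bounded, and $\|B\|_1\le CG$. The sum in (12) is therefore $O(1)$, and the second condition holds with $\psi(\eta)=\lambda_1e^\eta$. ∎

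### A.6 Proof of Theorem 5.2

Put $\kappa=n^{1/4}/\sqrt G+1/\sqrt n$. We may assume that $n$ is large. We first show that $X$ is well determined. The conditional posterior of $X$ given $x$ does not involve $p$.

**Lemma A.2.** *Let $K=1$, $G\ge\sqrt n$ and $\|X_0\|^2\asymp G$. Assume the first condition of Definition 5.1, and fix $\delta,r>0$. There is a constant $C_1$ such that, outside an event of probability $Ce^{-c\sqrt n}$, the following holds for every $|x|\le r$. With conditional posterior probability at least $1-\delta$ given $x$,*

$$
\min_\pm\|X\pm X_0\|\le C_1\sqrt{G/n},\qquad |T(X)-T(X_0)|\le C_1\kappa/\sqrt n. \tag{13}
$$

*Proof.* Outside an event of the stated probability, (10) holds with $s=G$, and

$$
\|E\|\le2(\sqrt n+\sqrt G),\quad \|Ev_0\|\le2\sqrt G,\quad
\|E^TX_0\|\le C\sqrt{nG},\quad |X_0^TEv_0|\le Cn^{1/4}\sqrt G .
$$

Given $x$, the density of $v$ is that in (3) multiplied by

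$$
m(v)=\mathbb E_Z\,\pi_G\{e^{-x}(Yv+Z)/\sqrt n\}.
$$

This function is even, and $\log m$ is Lipschitz with constant $C\sqrt G\,\|Y\|/\sqrt n\le CG$. In the coordinates of Step 2 of A.1, it changes the log density by at most $CG\|W\|$, up to an additive constant. In particular, (8) still holds.

For any small $c_1>0$ we have $CG\|W\|\le c_1nG\|W\|^2+C'G/n$. On $\{\|W\|\le1/2\}$, the unnormalized density of $W$ therefore lies between

$$
e^{-CG/n-CnG\|W\|^2}\qquad\text{and}\qquad 2e^{CG/n-cnG\|W\|^2}.
$$

Comparing Gaussian integrals gives

$$
\Pi(\|W\|^2>y\mid x,Y)\le e^{C(n+G/n)-cnGy}+e^{-cnG}.
$$

After a simultaneous sign change of $(X,v)$, it follows that $\|v-v_0\|\le w:=C(G^{-1/2}+n^{-1})$ with probability at least $1-\delta/2$.

Now condition on $v$ as well, and put $a=Yv/\sqrt n$. Given $X_1,\dots,X_{j-1}$, the density of $X_j$ is that of $\mathcal N(a_j,1/n)$ multiplied by a function whose logarithm is $Ae^r$-Lipschitz. In likelihood-ratio order it lies between the two laws $\mathcal N(a_j\pm Ae^r/n,1/n)$. Successive quantile couplings give $X=a+Z/\sqrt n+R$, where $Z$ is standard normal and $|R_j|\le Ae^r/n$. Hence

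$$
X-X_0=-\tfrac12\|v-v_0\|^2X_0+\frac{Ev_0+E(v-v_0)+Z}{\sqrt n}+R .
$$

With probability at least $1-\delta/2$, both $\|Z\|$ and $|X_0^TZ|$ are at most $C\sqrt G$. Using $G\ge\sqrt n$, we obtain $\|X-X_0\|\le C\sqrt{G/n}$ and

$$
\frac{|X_0^T(X-X_0)|}G\le C\Big(w^2+\frac{n^{1/4}}{\sqrt{nG}}+\frac w{\sqrt G}+\frac1n\Big)\le\frac{C\kappa}{\sqrt n}.
$$

Expanding $\log(\|X\|^2/\|X_0\|^2)$ proves (13). ∎

To prove the theorem, draw $\tau$ uniformly from $[\tau_*-r,\tau_*+r]$. Put $\eta=\tau+x_0$, so that

$$
Y=\sqrt n\,e^\eta\mathbf 1v_0^T+E,\qquad T(B_0)=\eta-x_0+\tfrac12\log G .
$$

Discard the event $\{|x_0|>r\}$ and the exceptional event of Lemma A.2 with $\delta=\alpha/8$. Their total probability is $O(\kappa)$. Set $\varepsilon=C_1\kappa/\sqrt n$, and let $\mathcal X_\eta$ be the set of $X$ satisfying (13) with $X_0=e^\eta\mathbf 1$. We distinguish two ways of covering the truth.

*The truth is within $2\varepsilon$ of an endpoint.* The endpoints depend only on $(\eta,v_0,E)$. The pair $(\eta,x_0)$ is independent of $(v_0,E)$, and by (9) its joint density is at most $C\sqrt n$. Also $|\eta-\tau_*|\le2r$. Integrating first over $x_0$ bounds the probability of this case by $C\sqrt n\,\varepsilon\le C\kappa$.

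*The truth is covered and is at least $2\varepsilon$ from both endpoints.* Suppose also that $\Pi(|x|\le r\mid Y)\ge1-\alpha/4$. The event

$$
\{T(B)\ge T(B_0)+2\varepsilon,\ |x|\le r,\ X\in\mathcal X_\eta\}
$$

then has posterior probability at least $\alpha/2-\alpha/4-\alpha/8=\alpha/8$. On this event, $x\le x_0-\varepsilon$. The other tail is treated in the same way. Hence there are $X^-,X^+\in\mathcal X_\eta$ with

$$
\Pi(-r\le x\le x_0-\varepsilon\mid X^-)\ge\frac\alpha8,\qquad
\Pi(x_0+\varepsilon\le x\le r\mid X^+)\ge\frac\alpha8. \tag{14}
$$

The conditional law used here is

$$
\Pi(dx\mid X)\propto e^{-Gx}\pi_G(e^{-x}X)\,p(dx),
$$

which does not depend on $Y$. By Definition 5.1, for $X\in\mathcal X_\eta$ and $|x|\le r$, its log density with respect to $p$ has derivative

$$
-G+\Psi(e^{-x}X)=-G+G\psi(\eta-x)+O(G/\sqrt n).
$$

Fix $x_0$, and suppose that two values $\eta<\eta'$ in $[\tau_*-2r,\tau_*+2r]$ both admit points satisfying (14). Apply Lemma A.1 on $[-r,r]$. Take $P_1$ to be the conditional law at the point $X^-$ for $\eta'$, and $P_2$ to be the one at the point $X^+$ for $\eta$. This gives

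$$
\varepsilon G\Big(\frac{\eta'-\eta}A-\frac C{\sqrt n}\Big)\le\log\frac8\alpha,
$$

an inequality that is trivial if its left side is negative.

The values of $\eta$ compatible with (14) therefore lie in an interval of length $C\{n^{-1/2}+(G\varepsilon)^{-1}\}\le C\kappa$. Given $x_0$, the variable $\eta$ is uniform on an interval of length $2r$. This case also has probability at most $C\kappa$. ∎

### A.7 Proof of Theorem 6.1

Under the joint law of the data and the posterior draw,

$$
T(X)=T(B_0)+x_0+o_P(n^{-1/2}).
$$

In case (i) this follows from Lemma 2.1. In case (ii) it follows from Lemma A.2 at $x=0$, since $\delta$ is arbitrary and $\kappa\to0$.

Let $x_*=K^{-1}\log\det L_*$, which is an independent copy of $x_0$. Then $T(B_*)-T(B_0)=x_0-x_*+o_P(n^{-1/2})$. By Lemma 2.1(ii),

$$
\Pr\{T(B_*)\ge T(B_0)\mid Y\}=\Phi(\sqrt{2Kn}\,x_0)+o_P(1).
$$

The right side converges in distribution to the uniform law on $(0,1)$, so the coverage tends to $1-\alpha$. ∎
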